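# A Stackelberg Game based on the Secretary Problem: The Exact Solution and a Third Player

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article solves a game introduced by Ramsey (2024). Player 1 selects one of $N$ objects as in the classical secretary problem. Player 2 then searches the remaining objects without seeing her choice, and both want the best object. Ramsey placed the asymptotic value of the game to Player 2 between 0.199217 and 0.199548. Here, the optimal response and an explicit formula for the value are derived for every $N\ge3$. The value converges, with error $O(1/N)$, to an explicit constant $0.1992238\ldots$. The optimal response depends on the past only through the number of objects seen that beat Player 1's initial sample. Strategies that use only the appearance times of relatively best objects, including the one previously thought to be optimal, are not even asymptotically optimal. The best strategy with $m$ memory states has an asymptotic loss of $m^{-m}e^{O(m)}$. Finally, the three-player game is solved for $N\ge5$, assuming that Player 3 notices the moments at which objects are removed.

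## 1 Introduction

In the classical secretary problem, $N$ rankable objects appear in uniformly random order. A decision maker observes their relative ranks and may accept one object, at the moment it appears, with the aim of obtaining the best. Call an object a *record* if it beats all the earlier ones, and let

$$L_n=\sum_{k=n}^{N-1}\frac1k,\qquad n^*=\min\{n:L_n\le1\}.$$

It is optimal to accept the first record from moment $n^*$ onwards. The probability of success tends to $e^{-1}$ (Gilbert and Mosteller 1966).

Games in which the players have fixed priorities but all see every object are well understood. The second player then succeeds with asymptotic probability $e^{-3/2}$ (see Sakaguchi 1980). Karlin and Lei (2015) treat any number of ranked players, and Matsui and Ano (2016) analyse the related multiple choice problem. Less is known when accepted objects are hidden from the remaining players. Ramsey (2007) considers a stopping game of this kind. Correa *et al.* (2025) study prophet inequalities in which the best offers have been removed.

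The game considered here is that of Ramsey (2024). Player 1 (she) faces the classical problem. Player 2 (he) sees the objects in the same order, except for the one she accepts. He observes the rank of each object among those he has seen. An object that is the best a player has seen so far is a *candidate* for that player. There are two scenarios:

- **(a)** A player is not told when an object has been removed.
- **(b)** A player notices the moment of each removal, but does not see the removed object.

No player is affected by those of lower priority, so successive optimal responses form a Nash equilibrium.

Ramsey showed that, once Player 1 has stopped, Player 2 should accept a candidate when the probability that it is a record reaches a time-dependent threshold. He calculated this probability from the appearance times of the candidates and placed the asymptotic value in $(0.199217,\,0.199548)$. He argued that history dependence persists in the limit, drawing a parallel with Robbins' problem (see Bruss 2005). Sharper estimates and the three-player game were left open. I know of no later improvement of these results.

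The starting point of this article is that objects which are not candidates also carry information about the hidden object. This leads to four results.

1. Theorem 1 gives the optimal response and the value for every $N\ge3$, in both scenarios.
2. Theorem 2 gives the exact asymptotic value, with a rate of convergence.
3. Theorem 3 shows that the appearance times of candidates are not sufficient, which corrects Ramsey's description of the optimal response. It also finds the cost of limited memory, up to a factor exponential in the number of memory states.
4. Theorem 4 solves the three-player game in Scenario (b) for $N\ge5$.

Several ingredients come from Ramsey (2024): the one-step look ahead comparison, the equivalence of the two scenarios for Player 2, and the device of bounding a value by revealing information. The thresholds in Theorem 1 are those of his near-optimal rule, but they are applied to a different count. Time thresholds indexed by a count are also familiar from problems with random arrivals (Cowan and Zabczyk 1979; Derbazi 2024).

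Section 2 describes the auxiliary problem. Sections 3 to 6 prove the four theorems in turn, with one technical estimate left to the appendix. Section 7 gives directions for further research.

## 2 The Auxiliary Problem

Throughout, $N\ge3$, $x^+=\max\{x,0\}$ and

$$D_n=\frac{N-n}{N-1},\qquad E_n=\frac12\left(1-\frac{(n-1)(n-2)}{(N-1)(N-2)}\right).$$

Players accept only candidates, and accept a candidate when indifferent. We work in Scenario (b) unless stated otherwise.

A player's *history* at moment $n$ consists of the moments of the removals and the order of the objects he has seen. Its *weight* $W$ is the number of orderings of the first $n$ objects that produce it. These orderings are equally likely, and the history has probability $W/n!$.

A conditional probability of success multiplied by $NW/n$ is called a *scaled reward*. A record at moment $n$ is the best object with probability $n/N$, whatever the order of the earlier objects. Together with the law of total probability, this gives two rules.

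- **(R1)** The scaled reward from accepting a candidate is the number of orderings in the history for which it is a record.
- **(R2)** The scaled reward from continuing at moment $n$ is $1/n$ times the sum of the scaled rewards of all the possible histories at moment $n+1$.

**Lemma 1.** *Suppose that all the players with priority have stopped by moment $n$, having removed at most two objects. Let $W_h$ be the number of orderings in the history in which exactly $h$ removed objects beat every object seen. The scaled reward from accepting the next candidate is $W_0L_n+W_1D_n+W_2E_n$.*

*Proof.* Let $\phi_h(n)$ be the contribution of one ordering counted by $W_h$. In $n-h$ of its $n+1$ possible positions, the next object is not a candidate and $h$ is unchanged. In the other positions it is accepted, and in exactly one it is a record. Thus

$$n\phi_h(n)=(n-h)\phi_h(n+1)+1,\qquad \phi_h(N)=0.$$

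The solutions for $h=0,1,2$ are $L_n,D_n,E_n$. ∎

The next lemma deals with the period before any rival is willing to stop.

**Lemma 2.** *Suppose that none of the first $r\ge1$ objects is ever removed. Suppose also that, after rejecting them, the player's optimal probability of success is $r\theta/N$, whatever their order. Then he should accept a candidate at moment $n\le r$ if and only if $\theta+L_n-L_r\le1$. His value is*

$$\Phi_r(\theta)=\max\left\{\frac1N,\ \max_{1\le s\le r}\frac sN(\theta+L_s-L_r)\right\}.$$

*Proof.* By (R2), the scaled rewards from continuing satisfy $\theta_r=\theta$ and $\theta_n=\theta_{n+1}+\max\{1,\theta_{n+1}\}/n$. They decrease in $n$, and $\theta_n=\theta+L_n-L_r$ as long as $\theta_{n+1}\le1$. This gives the threshold rule. Starting to accept after moment $s\ge1$ yields $s(\theta+L_s-L_r)/N$, while accepting the first object yields $1/N$. ∎

Now let Player 1 accept the first record after moment $r$, where $1\le r<N$. At equilibrium, $r=n^*-1$. The best of the first $r$ objects is the *benchmark*, and an object is *high* if it beats the benchmark. Thus Player 1 takes the first high object. The *count* is the number of high objects that Player 2 has seen, including the current object if it is high.

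**Lemma 3.** *Any history in which Player 1 has stopped and the count is $j$ has weight $j+1$, with $W_0=j$ and $W_1=1$.*

*Proof.* No object seen before the removal is high. Hence, an ordering produces the history if and only if it extends the observed order and places the removed object above the benchmark. The $j$ high objects seen leave $j+1$ such positions. Exactly one of them is above every object seen. ∎

**Example 1.** Let $r=1$ and suppose that Player 2 sees candidates at moments 3 and 5, but not at moment 4. If the fourth object is not high, then the fifth is a record with probability $2/3$. If the fourth is high, this probability is $3/4$. Player 2 can tell these cases apart. Ramsey's updating formula conditions only on the appearance times of the candidates and gives the pooled value $5/7$.

Let $Z_n$ be the number of high objects among the first $n$, including the removed one. The event $Z_n\ge z$ says that the best $z$ of the first $n$ objects all appear after moment $r$. Therefore

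$$P(Z_n=z)=\frac rn\,\frac{\binom{n-r}{z}}{\binom{n-1}{z}},\qquad P(Z_n\ge z)\le\left(1-\frac rn\right)^z. \tag{1}$$

By symmetry, given $Z_n$, all the choices of moments and relative order for the high objects are equally likely.

We also use the monotone case theorem (Chow *et al.* 1971). In a finite horizon problem, consider the condition that stopping now is at least as good as stopping at the next decision point. If this condition, once satisfied, holds at all later decision points, then from any history it is optimal to stop exactly when it holds.

## 3 The Equilibrium and its Value

Define

$$\Delta(n,j)=D_n-j(1-L_n),\qquad n_j=\min\{n:\Delta(n,j)\le0\}\quad(j\ge1),$$

$$C_N=L_r-D_r+\sum_{n=r+2}^{N}\ \sum_{j=1}^{n-1-r}\frac{\binom{n-1-r}{j}}{\binom{n-2}{j}}\,\frac{\Delta(n,j)^+}{j(n-1)}. \tag{2}$$

**Theorem 1.** *Let Player 1 accept the first record after moment $r$, where $1\le r<N$. In both scenarios, the following response is optimal.*

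1. *At a moment $n\le r$, accept a candidate if and only if $C_N+L_n-L_r\le1$.*
2. *At a moment $n>r$, accept a candidate with count $j$ if and only if $n\ge n_j$.*

*The value to Player 2 is $v_N=\Phi_r(C_N)$.*

*Proof.* A candidate at a moment $n>r$ is high, so Player 1 has already stopped. Let its count be $j\ge1$. By Lemmas 1 and 3, accepting it gives the scaled reward $j$, while accepting the next candidate gives

$$jL_n+D_n=j+\Delta(n,j).$$

If $\Delta(n,j)\le0$, then $L_n\le1$, and so $\Delta(n',j')\le0$ for all $n'\ge n$ and $j'\ge j$. The count never falls. Part 2 follows from the monotone case theorem.

Next, we calculate the optimal reward after the first $r$ objects have been rejected. Player 1 stops at moment $k$ with probability $r/(k(k-1))$. Hence, accepting the first candidate after moment $r$ yields

$$\sum_{k=r+1}^N\frac{r}{k(k-1)}\cdot\frac kN D_k=\frac rN(L_r-D_r). \tag{3}$$

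Let $\tau_i$ be the rule that follows Part 2, but accepts the $i$-th candidate after moment $r$ if it reaches it. A candidate with $\Delta>0$ is preceded, after moment $r$, only by candidates with $\Delta>0$. Thus $\tau_i$ and $\tau_{i+1}$ differ exactly when the $i$-th candidate appears in a state $(n,j)$ with $\Delta(n,j)>0$. The conditional gain from using $\tau_{i+1}$ is then $n\Delta(n,j)/(N(j+1))$.

By Lemma 3, a candidate with count $j$ appears at moment $n$ with probability $P(Z_{n-1}=j)\,(j+1)/(jn)$. Summing over $i$, the optimal rule improves on (3) by

$$\frac1N\sum_{n,j}P(Z_{n-1}=j)\frac{\Delta(n,j)^+}{j}.$$

By (1), the total reward is $rC_N/N$. It does not depend on the order of the first $r$ objects, so Lemma 2 gives Part 1 and the value.

Finally, this response can be used in Scenario (a), where Player 2 has less information. He can still count the high objects. If his $k$-th observation is a candidate and $k>r$, then he knows that the moment is $k+1$. ∎

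From now on, $r=n^*-1$. Let $n_0$ be the first moment at which Part 1 prescribes acceptance, with $n_0=r+1$ if there is none.

**Example 2.** For $N=50$, we obtain $r=18$ and

$$(n_0,n_1,n_2,n_3)=(11,29,25,23),\qquad C_{50}\approx0.405209,\qquad v_{50}\approx0.203159.$$

Ramsey (2024) reports 0.203157. To see where the strategies differ, suppose that the second candidate after moment $r$ appears at moment 24. His rule accepts it exactly when the first appeared before moment 22. However, $\Delta(24,2)>0>\Delta(24,3)$. So it should be accepted exactly when another high object appeared between the two candidates.

## 4 Asymptotics of the Value to Player 2

Let $a=e^{-1}$ and $\delta_j(t)=1-t-j(1+\ln t)$. This function decreases on $[a,1]$ and has a unique zero $t_j$ there. The $t_j$ decrease to $a$. Set

$$u_j=1+\ln t_j=\frac{1-t_j}{j},\qquad I_j=\int_a^{t_j}\left(1-\frac at\right)^j\frac{\delta_j(t)}{jt}\,dt.$$

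**Theorem 2.** *As $N\to\infty$, the equilibrium value satisfies $v_N=v+O(1/N)$, where*

$$v=\exp\Big(e^{-1}-2+\sum_{j\ge1}I_j\Big)=0.1992238\ldots$$

*In addition, $n_0/N\to v$ and $n_j/N\to t_j$ for each $j\ge1$.*

*Proof.* For $n\ge2$,

$$\ln\frac Nn\le L_n\le\ln\frac{N-1}{n-1}. \tag{4}$$

Hence, $n^*\ge aN$, $r=aN+O(1)$ and $L_r-D_r=a+O(1/N)$. Write $t=n/N$. Uniformly in $n>r$ and $j\ge1$, we have $\Delta(n,j)/j=\delta_j(t)/j+O(1/N)$, and these quantities are bounded. In particular, $n_j/N\to t_j$.

The ratio of binomial coefficients in (2) equals

$$\prod_{i=0}^{j-1}\left(1-\frac{r-1}{n-2-i}\right).$$

Every denominator here is at least $r$, so the factor with index $i$ is $1-a/t+O((i+1)/N)$. For large $N$, all the factors and $1-a/t$ lie in $[0,2/3]$. The product therefore equals

$$(1-a/t)^j+O\big(j^2(2/3)^j/N\big).$$

For $j>n-1-r$, we have $1-a/t=O(j/N)$, so $(1-a/t)^j$ is itself within this error bound. The errors are summable over $j$. Up to $O(1/N)$, the double sum in (2) is thus a Riemann sum for

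$$\sum_{j\ge1}\left(1-\frac at\right)^j\frac{\delta_j(t)^+}{jt},$$

which is a Lipschitz function on $[a,1]$. It follows that $C_N=C+O(1/N)$, where $C=a+\sum_jI_j$.

The substitution $u=1+\ln t$ gives the elementary integrals

$$I_j=\int_0^{u_j}(1-e^{-u})^j\left(\frac{1-ae^u}{j}-u\right)du.$$

The first four are listed in Table 1.

**Table 1.** Asymptotic thresholds and terms of the series

| $j$ | $t_j$ | $I_j$ |
|---|---|---|
| 1 | 0.567143 | 0.018375489 |
| 2 | 0.477670 | 0.000408015 |
| 3 | 0.442943 | 0.000010513 |
| 4 | 0.424776 | 0.000000266 |

For the remaining terms,

$$I_j\le\int_0^\infty u^j\left(\frac{1-a}{j}-u\right)^+du=\frac{((1-a)/j)^{j+2}}{(j+1)(j+2)}.$$

Thus $\sum_{j\ge5}I_j<1.3\times10^{-8}$ and $C=0.3866737\ldots$.

Uniformly in $1\le s\le r$, we have $s(L_s-L_r)=s\ln(r/s)+O(1)$. So, uniformly in $0\le\theta\le1$,

$$\Phi_r(\theta)=\max_{0<x\le a}x\big(\theta+\ln(a/x)\big)+O(1/N)=e^{\theta-2}+O(1/N). \tag{5}$$

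Taking $\theta=C_N$ gives the value. The condition defining $n_0$ gives $n_0/N\to ae^{C-1}=v$. ∎

## 5 Strategies with Limited Memory

Consider two classes of strategies in Scenario (a).

Under a *candidate-time strategy*, decisions depend only on which of the player's observations have been candidates. The response derived by Ramsey (2024) is of this type.

Under an *$m$-state strategy*, the player has a memory that takes one of $m$ values. His decision and the next value of the memory are arbitrary functions of $N$, the number of objects seen, the current observed rank and the current value of the memory. History independent strategies are those with $m=1$.

Let $v_N^{\mathrm{ct}}$ and $v_N^{(m)}$ be the optimal rewards in these classes.

**Theorem 3.**

1. *$\liminf_{N\to\infty}(v_N-v_N^{\mathrm{ct}})>0$.*
2. *There is a constant $K$ such that, for every $m\ge1$,*

$$(Km)^{-m}\le\liminf_{N\to\infty}\big(v_N-v_N^{(m)}\big)\le\limsup_{N\to\infty}\big(v_N-v_N^{(m)}\big)\le m^{-m}.$$

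*Proof.* For the lower bounds, it suffices to consider strategies that reject the first $r$ objects and ignore their order. Indeed, later observations are independent of this order, and conditioning on it leaves a strategy in the same class. Suppose that all such strategies fall short of $rC_N/N$ by at least $\eta\in(0,C)$ for large $N$. By Lemma 2 and (5), the value of the class is then at most $\Phi_r(C_N-\eta)\to ve^{-\eta}$.

Call a decision a *mistake* if it disagrees with Part 2 of Theorem 1. Its *cost* is the difference between the optimal conditional probabilities of success under the two actions. By the proof of Theorem 1, a mistake in state $(n,j)$ costs at least

$$\frac{n\,|\Delta(n,j)|}{N(j+1)}. \tag{6}$$

Telescoping the optimality equation shows that the shortfall of a strategy is the expected total cost of its mistakes. Below, $c$ denotes various positive absolute constants and $N$ is large.

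*Part 1.* Let $k/N\in[0.38,0.40]$ and $n/N\in[0.45,0.47]$. For $j=2,3$, let $F_j(k,n)$ be the event that the first two candidates after moment $r$ appear at moments $k$ and $n$, and that the second has count $j$. By (1) and the symmetry noted after it,

$$P(F_2)=\frac{r(k-r-1)}{2n\binom{n-1}{3}},\qquad P(F_3)=\frac{r(k-r-1)(n-k-1)}{6n\binom{n-1}{4}}.$$

Both probabilities are at least $c/N^2$.

A candidate-time strategy acts identically on these two events up to moment $n$. Since $t_3<0.45$ and $0.47<t_2$, each of its options involves a mistake:

- accepting at moment $k$ is a mistake on both events;
- accepting at moment $n$ is a mistake on $F_2$;
- rejecting both candidates is a mistake on $F_3$.

By (6), each of these mistakes costs at least $c$. The events for different pairs $(k,n)$ are disjoint, and there are at least $cN^2$ pairs. This proves Part 1.

*Part 2, upper bound.* Store the minimum of the count and $m-1$. This can be updated, because when the count is $j$, the next object seen is high exactly when its observed rank is at most $j+1$. Follow Theorem 1, treating a candidate with count $j$ as having count $\min\{j,m\}$. A mistake requires $Z_{n_m}\ge m+2$. By (1), the upper limit of the probability of this event is at most

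$$(1-a/t_m)^{m+2}\le u_m^{m+2}\le m^{-m}.$$

*Part 2, lower bound.* Fix $m$ and let $s=\lfloor t_{m+3}N\rfloor$. Since

$$1-a/t_{m+3}\ge u_{m+3}/2\ge1/(20m),$$

Equation (1) shows that each event $\{Z_s=j+1\}$, $1\le j\le m+1$, has probability at least $c(20m)^{-m-2}$.

Regard the memory as being updated even after an acceptance. On each of these $m+1$ events, select the most likely value of the memory at moment $s$. Two of the selected values coincide. We obtain counts $j<j'\le m+1$ and events $G_j,G_{j'}$, each of probability at least $c(20m)^{-m-2}/m$. On these events, the counts are $j$ and $j'$, but the memory and the number of objects seen are the same.

Let $J$ be the middle third of $(t_{j+2},t_{j+1})$. On $[a,1]$, we have $1\le-\delta_i'\le1+ei$. Also, $\delta_{j+1}(t_{j+2})=u_{j+2}\ge c/m$. Hence, $J$ has length at least $c/m^2$, and on $J$

$$\delta_{j+1}\ge c/m^2,\qquad \delta_{j'+1}\le\delta_{j+2}\le-c/m^2. \tag{7}$$

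For $n/N\in J$, consider the strings of observed ranks at moments $s+1,\ldots,n$ in which the last rank is 1 and all the others exceed $m+2$. On either event, only the last of these objects is high. By Lemma 3, each string has conditional probability at least $s!/n!$. For a given $n$, these lower bounds sum to

$$\frac1n\prod_{k=s+1}^{n-1}\left(1-\frac{m+3}{k}\right)\ge\frac{ce^{-m}}{N}.$$

For each string, the action prescribed at moment $n$ is the same on $G_j$ and $G_{j'}$. By (7), it is wrong on one of them. On that event, the player either makes this mistake or has already accepted a candidate by moment $s$. The latter is also a mistake, since such a candidate has $\Delta\ge\Delta(s,m+1)\to2u_{m+3}$. In both cases, the cost is at least $c/m^3$.

Different strings define disjoint events. The shortfall is therefore at least

$$c\,(20m)^{-m-2}e^{-m}m^{-6}.$$

Together with the first paragraph of the proof, this gives the result for a suitable $K$. ∎

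## 6 The Optimal Response of a Third Player

Let $N\ge5$ and assume Scenario (b). Players 1 and 2 use their equilibrium strategies, and Player 3 sees the objects that both pass over. Put $\rho=n_0-1$. Since $r\ge2$ and $C_N>0$, we have $\rho\ge1$.

The benchmark of Player 3 is initially the best of the first $\rho$ objects. High objects and the count $j$ now refer to his benchmark and his observations. The first high object, $X$, is always removed. Its moment of appearance tells him which of two cases holds.

- **Case $\kappa=1$.** The object $X$ appears by moment $r$ and Player 2 takes it. If a candidate reaches Player 3 after moment $r$ while Player 1 is still searching, it cannot be a record, so $X$ beats it. Such a candidate *becomes the new benchmark* and the count returns to zero.
- **Case $\kappa=2$.** The object $X$ appears after moment $r$ and Player 1 takes it. Players 2 and 3 then have the same benchmark and count until Player 2 stops.

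Let $Y$ be the second object removed, and let $M$ be the best object seen by Player 3 before this removal. From then on, let $l$ be the number of objects he has seen that beat $M$, and put $i=j-l$.

**Lemma 4.** *After exactly one removal, a history with count $j$ has weight $j+1$, with $W_0=j$. After two removals,*

$$W_0=il+\kappa\,\frac{l(l+1)}2,\qquad W_1=i+\kappa l,\qquad W_2=\kappa. \tag{8}$$

*Proof.* After one removal, the only constraint on $X$ is that it beats the current benchmark. In Case 1, the updating of the benchmark expresses exactly that Player 1 has met no record after moment $r$. In Case 2, the rejections by Player 2 are determined by what Player 3 has seen. The first claim follows as in Lemma 3.

In Case 1, the second removal says exactly that $Y$ beats both $M$ and $X$. In Case 2, it says exactly that $Y$ beats $M$, since Player 3 knows whether Player 2 is willing to accept a candidate.

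There are $i$ positions for $X$ between the benchmark and $M$. Each combines with $l+1$ positions for $Y$. These orderings contribute $il$ to $W_0$ and $i$ to $W_1$.

Otherwise, both removed objects beat $M$, and they have $\kappa$ possible relative orders. Each order contributes $l(l+1)/2$, $l$ and $1$ to $W_0$, $W_1$ and $W_2$, respectively. ∎

Let $f_\kappa(n,i,l)$ be the optimal scaled reward from continuing after two removals. Let $p(n,j)$ and $q(n,j)$ be the corresponding rewards after one removal in Cases 1 and 2. All three vanish at $n=N$. Listing the positions of the next object among those seen, (R1) and (R2) give

$$\begin{aligned}nf_\kappa(n,i,l)={}&(n-2-i-l)f_\kappa(n+1,i,l)+if_\kappa(n+1,i+1,l)\\&+lf_\kappa(n+1,i,l+1)+\max\{W_0(i,l+1),f_\kappa(n+1,i,l+1)\},\end{aligned} \tag{9}$$

$$\begin{aligned}np(n,j)={}&(n-1-j)p(n+1,j)+jp(n+1,j+1)\\&+\begin{cases}\max\{j+1,\,p(n+1,j+1)\},&n<r,\\ p(n+1,0)+f_1(n+1,j,0),&n\ge r,\end{cases}\end{aligned} \tag{10}$$

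$$nq(n,j)=(n-1-j)q(n+1,j)+jq(n+1,j+1)+b(n+1,j). \tag{11}$$

Here, $b(k,j)=f_2(k,j,0)$ if $\Delta(k,j+1)\le0$, since Player 2 then takes the candidate. Otherwise, $b(k,j)=\max\{j+1,q(k,j+1)\}$. The recursions are used for all $i+l\le n-2$ and $j\le n-1$, whether or not these states can occur.

Conditioning on the moment at which $X$ appears, the optimal reward after rejecting the first $\rho$ objects is $\rho C_N'/N$, where

$$C_N'=\sum_{k=\rho+1}^{r}\frac{p(k,0)}{k-1}+\sum_{k=r+1}^{N}\frac{q(k,0)}{k-1}.$$

The following proposition is proved in the appendix.

**Proposition 1.** *If $1\le j\le n-r-1$, then $q(n,j)<j$.*

**Theorem 4.** *For $N\ge5$ in Scenario (b), it is optimal for Player 3 to treat a candidate at moment $n$ as follows.*

1. *Before any removal, accept if and only if $C_N'+L_n-L_\rho\le1$.*
2. *If only Player 2 has stopped, accept if and only if $n\le r$ and the count is at least $j_n=\min\{j\ge1:p(n,j)\le j\}$, where $\min\emptyset=\infty$. These thresholds are non-increasing in $n\le r$.*
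3. *If only Player 1 has stopped, always accept.*
4. *If both have stopped, accept if and only if*

$$\left(il+\kappa\,\frac{l(l+1)}2\right)(1-L_n)\ge(i+\kappa l)D_n+\kappa E_n.$$

*The value to Player 3 is $\Phi_\rho(C_N')$, which can be calculated in $O(N^3)$ arithmetic operations.*

*Proof.* Before any removal, a candidate can reach Player 3 only at a moment $n\le\rho$. Part 1 and the value follow from Lemma 2. The recursions have $O(N^3)$ states. Part 3 is Proposition 1.

For Part 4, Lemma 1 shows that the stated inequality compares stopping with accepting the next candidate. At a candidate, $l\ge1$, and the inequality can be written as

$$1\ge L_n+\frac{W_1}{W_0}D_n+\frac{W_2}{W_0}E_n.$$

The ratio $W_2/W_0$ is non-increasing in $i$ and $l$. So is

$$\frac{W_1}{W_0}=\frac{i/l+\kappa}{i+\kappa(l+1)/2},$$

where monotonicity in $i$ uses $l\ge(l+1)/2$. The variables $i,l$ never fall, and $L_n,D_n,E_n$ decrease. The monotone case theorem thus applies.

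For Part 2, candidates after moment $r$ are not records and should be rejected. To treat $n\le r$, call a non-negative function $F$ on an initial segment of $\{0,1,2,\ldots\}$ *regular* if $F$ is non-decreasing and $F(i)/i$ is non-increasing for $i\ge1$. Affine functions with non-negative coefficients are regular. So are sums, non-negative multiples and maxima of regular functions.

If $F$ is regular on $\{0,\ldots,d+1\}$, then

$$TF(i)=(d-i)F(i)+iF(i+1)$$

is regular on $\{0,\ldots,d\}$. This follows from

$$dF(i)\le TF(i)\le dF(i+1),\qquad (d+1)\frac{F(i+1)}{i+1}\le\frac{TF(i)}{i}\le(d+1)\frac{F(i)}{i}.$$

Backward induction in (9), and then in (10), now shows that $f_1(n,\cdot,l)$ and $p(n,\cdot)$ are regular. Hence, for $j\ge1$, the acceptance condition $p(n,j)\le j$ holds exactly when $j\ge j_n$. Finally, for $n<r$, Equation (10) gives

$$np(n,j)\ge(n-1-j)p(n+1,j)+(j+1)p(n+1,j+1)\ge np(n+1,j).$$

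Thus $j_{n+1}\le j_n$. ∎

## 7 Conclusion

In the two-player game, one count summarizes everything Player 2 needs to know about the hidden object. This gives the optimal response, the value for each $N\ge3$ and the limit $0.1992238\ldots$. The history dependence is simpler than in Robbins' problem, but it does not disappear, since no bounded memory is asymptotically optimal. A third player who notices removals needs two counts.

The asymptotic value to Player 3 has not been evaluated here. His problem in Scenario (a) also remains open. There he may be unsure how many objects have been removed, and Theorem 4 gives only an upper bound on his value. It would also be interesting to know whether finitely many counts suffice in Scenario (b) for any fixed number of players.

## Appendix: Proof of Proposition 1

We use backward induction on $n$, the case $n=N$ being trivial. First, we bound $b(k,j)$ for $k>n$ and $1\le j\le k-r-2$. Write $x_k=(k-1)/(N-1)$. Then $D_k=1-x_k$ and, by (4), $L_k\le-\ln x_k$.

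*Step 1: $b(k,j)\le j+1$.* If Player 2 rejects the candidate at moment $k$, this follows from the induction hypothesis. Suppose that he accepts it. He could instead have rejected it and copied the optimal continuation of Player 3. Their histories consist of the same $j+2$ orderings, so this would give him the scaled reward $f_2(k,j,0)$. Since accepting is optimal, $f_2(k,j,0)\le j+1$.

*Step 2: a bound on $f_2$.* Suppose that, after both removals, Player 3 is told the full order of the earlier objects just before each arrival. Let $k\gamma_h(k)/N$ be his optimal probability of success after moment $k$, when exactly $h$ removed objects beat all those he has seen. A new candidate has $h+1$ positions that he cannot distinguish, so

$$k\gamma_h(k)=(k-h)\gamma_h(k+1)+\max\Big\{1,\sum_{g=0}^h\gamma_g(k+1)\Big\},\qquad\gamma_h(N)=0.$$

For $k\ge r$, this gives $\gamma_0(k)=L_k$. It also gives

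$$k\gamma_2(k)\le(k-1)\gamma_2(k+1)+\max\{1,L_{k+1}+\gamma_1(k+1)\},$$

so $\gamma_2\le\gamma_1$ by induction. Extra information cannot lower the value. Hence, by (8), $f_2(k,j,0)\le(j+2)\gamma_1(k)$.

The difference $\varepsilon_k=\gamma_1(k)-D_k$ is non-negative and satisfies

$$\begin{aligned}k\varepsilon_k&=(k-1)\varepsilon_{k+1}+(L_{k+1}+D_{k+1}+\varepsilon_{k+1}-1)^+\\&\le k\varepsilon_{k+1}+(-\ln x_{k+1}-x_{k+1})^+.\end{aligned}$$

Since $1/k=(x_{k+1}-x_k)/x_{k+1}$, comparison with an integral gives $\gamma_1(k)\le\gamma(x_k)$, where

$$\gamma(x)=1-x+\varepsilon(x),\qquad\varepsilon(x)=\int_x^1(-\ln y-y)^+\,\frac{dy}{y}.$$

As $-\ln t_1=t_1$, the function $\varepsilon$ vanishes on $[t_1,1]$. For $y\le t_1$,

$$-\ln y-y=\ln(t_1/y)+t_1-y\le1.6\ln(t_1/y).$$

Thus $\varepsilon(x)\le0.8\ln^2(t_1/x)$ for $x\le t_1$. Using $\ln(t_1/0.48)<0.17$, we obtain

$$\gamma(0.48)<0.544,\qquad\int_{0.48}^1\varepsilon(x)\,\frac{dx}{x}<0.00132. \tag{12}$$

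*Step 3: combining the bounds.* If $x_k\ge0.48$, then $\Delta(k,j+1)\le\delta_2(0.48)<0$, so Player 2 accepts. Since $j\ge1$,

$$b(k,j)\le(j+2)\gamma(x_k)\le(1.2j+1.8)\gamma(x_k).$$

Define $\alpha=\beta=1$ on $(0,0.48)$, and $\alpha=1.2\gamma$, $\beta=1.8\gamma$ on $[0.48,1]$. Set both to zero beyond 1. By (12), these functions are non-increasing. Together with Step 1, we have in all cases

$$b(k,j)\le j\alpha(x_k)+\beta(x_k).$$

Iterating (11) now gives $q(n,j)\le jA_n+B_n$, where

$$A_n=\sum_{k=n+1}^N\frac{\alpha(x_k)}{k-1}\le\int_{x_n}^1\frac{\alpha(x)}{x}\,dx,$$

$$B_n=\sum_{k=n+1}^N\frac{(n-1)\beta(x_k)}{(k-1)(k-2)}\le x_n\int_{x_n}^1\frac{\beta(x)}{x^2}\,dx=\int_1^\infty\frac{\beta(x_ny)}{y^2}\,dy.$$

Both bounds are non-increasing in $x_n$. Since $n\ge r+2$, we have $x_n\ge n^*/N\ge a$. Therefore

$$\begin{aligned}A_n+B_n\le{}&\int_a^{0.48}\left(\frac1x+\frac a{x^2}\right)dx+1.2\int_{0.48}^1\frac{1-x}{x}\,dx\\&+1.8a\int_{0.48}^1\frac{1-x}{x^2}\,dx+3\int_{0.48}^1\frac{\varepsilon(x)}{x}\,dx\\<{}&0.4997+0.2568+0.2314+0.0040<1.\end{aligned}$$

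Hence, $q(n,j)\le j(A_n+B_n)<j$. ∎

## References

Bruss, F.T. (2005). What is known about Robbins' problem? *J. Appl. Probab.* 42, 108–120.

Chow, Y.S., Robbins, H., Siegmund, D. (1971). *Great Expectations: The Theory of Optimal Stopping.* Houghton Mifflin.

Correa, J., Perez-Salazar, S., Pizarro, D., Ziliotto, B. (2025). Residual prophet inequalities. arXiv:2507.17391.

Cowan, R., Zabczyk, J. (1979). An optimal selection problem associated with the Poisson process. *Theory Probab. Appl.* 23, 584–592.

Derbazi, Z. (2024). An optimal selection problem associated with the Poisson process. arXiv:2406.15616.

Gilbert, J.P., Mosteller, F. (1966). Recognizing the maximum of a sequence. *J. Amer. Statist. Assoc.* 61, 35–73.

Karlin, A., Lei, E. (2015). On a competitive secretary problem. *Proc. 29th AAAI Conference on Artificial Intelligence.*

Matsui, T., Ano, K. (2016). Lower bounds for Bruss' odds problem with multiple stoppings. *Math. Oper. Res.* 41, 700–714.

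Ramsey, D.M. (2007). A model of a 2-player stopping game with priority and asynchronous observation. *Math. Methods Oper. Res.* 66, 149–164.

Ramsey, D.M. (2024). A Stackelberg game based on the secretary problem: optimal response is history dependent. arXiv:2409.04153.

Sakaguchi, M. (1980). Non-zero-sum games related to the secretary problem. *J. Oper. Res. Soc. Japan* 23, 287–293.
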